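\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\Re{\mathop{\rm Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eav}{e_{\mathrm{av}}}

\title{A Sharp Time-Domain Trade-Off Between Error and Input-Coupling Sensitivity in Closed Static Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-domain counterpart of the limitation $S+T=I$ is proved for state transfer in finite, closed networks with a time-independent Hamiltonian. The excitation starts on one site, the target is orthogonal to it, the read-out time is fixed, and an uncertain gain multiplies all couplings of the input site and nothing else. The fidelity error $e$ and the sensitivity $\Sigma$ of the final state to relative changes of the gain then satisfy $\Sigma^2+e\ge\frac13+\frac23e^{3/2}$, which is sharp at every error level. For a logarithmic gain uncertainty of $\pm\delta$, a semicircle-weighted mean of the error is at least $(1-O(\delta))\delta^2/12$, and the constant is again sharp. Neither bound depends on the size, topology, couplings, biases, or read-out time. If the same gain also multiplies one further link, any continuous error profile on a compact interval of positive gains can be approximated, so the error floor disappears.
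\end{abstract}

\section{Introduction}

The identity $S+T=I$ and Bode's integral are useful because they constrain all admissible controllers at once. They identify the specifications that no amount of optimization will meet. State transfer in a closed quantum network lies outside this theory, as the poles are on the imaginary axis and performance is judged at a single read-out time. The question is whether a comparable limitation holds there.

O'Neil \emph{et al.}~\cite{source} show that the log-sensitivity of the error of a given linear system diverges as the error vanishes, including at perfect state transfer in spin chains. They interpret this as a time-domain trade-off and leave open a guaranteed bound in the spirit of $S+T=I$. Other evidence points away from a trade-off. For static controls, the derivative of the error vanishes at perfect transfer~\cite{design,geom}, and among optimized controllers a lower error need not bring a larger log-sensitivity~\cite{jt}. The exact relation between fidelity and sensitivity in~\cite{geom} contains design-dependent factors and does not force a conflict.

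The available quantitative results mostly limit the effect of a perturbation from \emph{above}. This is the case for the edge-weight estimates of~\cite{gordon}, the gate bound of~\cite{kosut}, and the margins of~\cite{margins}, which include an $O(e^{-1/2})$ upper bound on the log-sensitivity. Derivative formulas~\cite{kirkland} and numerical comparisons~\cite{zwick} assess given networks. Bounds from \emph{below} are known for timing errors, through the Mandelstam--Tamm inequality~\cite{mt} and its sharpening for perfect-transfer chains in~\cite{kay}. However, a timing error commutes with the Hamiltonian, whereas a coupling error in general does not. Time-varying control can even cancel a coupling error to any order~\cite{bhc}. We know of no result that prevents a large static network from doing the same by interference.

In this paper, we show that this is impossible when the uncertain parameter is the strength with which the input site is coupled to a closed, static network. We determine the exact trade-off curve between error and state sensitivity over all such networks. We then prove a Bode-type integral inequality, in which the error is integrated over the uncertain gain instead of over frequency. It gives an error floor for every finite uncertainty interval, and it makes the divergence found in~\cite{source} uniform over all designs with this uncertainty structure. Both results follow from one observation: the product of the Hamiltonian with a finite-horizon Gramian has real eigenvalues, while its skew-Hermitian part has low rank.

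Section~\ref{prelim} sets up the problem and states three lemmas, which are proved in the Appendix. Section~\ref{main} proves the two limitations and their sharpness. Sections~\ref{classical} and~\ref{chains} apply them to spring-mass networks and spin chains. Section~\ref{twolinks} shows that the floor is lost when one more link shares the gain.

\section{Preliminaries}\label{prelim}

We write $j$ for the imaginary unit. Let $a=|\psi_{\rm IN}\rangle$ be the first basis vector of $\mathbb{C}^N$, put $Q=I-aa^\dagger$, and consider
\begin{equation}\label{eq:H}
 H(\xi)=\begin{bmatrix} h & \xi b^\dagger\\ \xi b & H_B\end{bmatrix},\qquad \xi>0,
\end{equation}
with $h$ real, $b\in\mathbb{C}^{N-1}$, and $H_B$ Hermitian. The gain $\xi$ has nominal value $\xi_0$. This covers the single-excitation dynamics of every XX spin network with static biases. For a chain excited at one end, $\xi$ scales the first coupling.

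A \emph{design} consists of $N$, $h$, $b$, $H_B$, a unit target vector $\varphi=|\psi_{\rm OUT}\rangle$ orthogonal to $a$, and a read-out time $t>0$. None of these may depend on $\xi$, and they are otherwise unrestricted. Set
\begin{equation*}
 U_\xi(\tau)=\ee^{-jH(\xi)\tau},\quad \psi_\xi(\tau)=U_\xi(\tau)a,\quad \alpha_\xi(\tau)=a^\dagger\psi_\xi(\tau).
\end{equation*}
The transfer amplitude, error, and log-sensitivity~\cite{source} are
\begin{equation}
 f=\varphi^\dagger\psi_\xi(t),\qquad e=1-|f|^2,\qquad s=\frac{\xi}{e}\frac{\partial e}{\partial \xi}.
\end{equation}
Since $s$ vanishes at any nonzero local minimum of $e$, it has no positive pointwise lower bound. We therefore also use the \emph{state sensitivity}
\begin{equation}
 \Sigma=\left\|\left(I-\psi_\xi(t)\psi_\xi(t)^\dagger\right)\xi\,\partial_\xi\psi_\xi(t)\right\|.
\end{equation}
This is the rate of change of the final state, modulo its global phase, per relative change of the gain. Equivalently, $4\Sigma^2$ is the quantum Fisher information~\cite{bc} for $x=\ln(\xi/\xi_0)$. As $e=\|(I-\varphi\varphi^\dagger)\psi_\xi(t)\|^2$, perfect transfer at $\xi_0$ implies
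\begin{equation}\label{eq:curv}
 e(\xi)=\Sigma(\xi_0)^2x^2+O(x^3).
\end{equation}

Three normalizations leave $e$, $s$, and $\Sigma$ unchanged, and we use them in the proofs. We absorb $\xi_0$ into $b$, so that $\xi_0=1$. We subtract $hI$, so that $h=0$. Finally, we diagonalize $H_B$ and choose the phases of its eigenvectors to make $b$ real. Then $H(\xi)$ is real, and $\overline{\psi_\xi(\tau)}=U_\xi(\tau)^\dagger a$, where the bar denotes entrywise conjugation. We omit the gain from the notation when it equals $1$.

With $D_\kappa=\kappa aa^\dagger+Q$, we now have
\begin{equation}\label{eq:cong}
 H(\kappa\eta)=D_\kappa H(\eta)D_\kappa .
\end{equation}
This leads to an exact comparison of two gains.

\begin{lemma}\label{lem:diff}
For $\xi,\eta>0$ and $\kappa=\xi/\eta$,
\begin{equation}\label{eq:diff}
 U_\eta(t)^\dagger D_\kappa\psi_\xi(t)-\kappa a
 =(\kappa-\kappa^{-1})\int_0^t\dot\alpha_\xi(\tau)\,U_\eta(\tau)^\dagger a\,d\tau .
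\end{equation}
\end{lemma}

The next lemma is the main tool. It uses the classical fact that, in a triangular form of a matrix with real or imaginary spectrum, the off-diagonal entries of the Hermitian and skew-Hermitian parts determine one another~\cite{gk,kahan}. The passage to $L^2[0,1]$ follows the triangular models of~\cite{gk}.

\begin{lemma}\label{lem:tri}
Let $M\in\mathbb{C}^{N\times N}$ have purely imaginary eigenvalues, and put $G=M+M^\dagger$ and $K=M-M^\dagger$. There is a linear contraction $J:\mathbb{C}^N\to L^2[0,1]$, with $Ja=1$ and $\int_0^1Jv=a^\dagger v$, for which the following holds. Let $\chi:[0,1]\to\mathbb{R}$ be nondecreasing and Lipschitz with mean zero, and define the Hermitian matrix $B$ by
\begin{equation*}
 u^\dagger Bv=\int_0^1\!\!\int_0^1|\chi(z)-\chi(z')|\,\overline{Ju(z)}\,Jv(z')\,dz\,dz'.
\end{equation*}
Then, for all $v\in\mathbb{C}^N$,
\begin{subequations}\label{eq:tri}
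\begin{align}
 |\Tr(GB)|&\le 2\|\chi\|_2\,\|QKa\|,\label{eq:tri1}\\
 a^\dagger Ba&=2\int_0^1z(1-z)\,d\chi(z),\label{eq:tri2}\\
 v^\dagger Bv&\le\tfrac12|a^\dagger v|^2\,(\chi(1)-\chi(0)).\label{eq:tri3}
\end{align}
\end{subequations}
\end{lemma}

We apply this to $M=\pm jHP$ with $P$ positive semidefinite. The hypothesis holds because $HP$ has the same eigenvalues as the Hermitian matrix $P^{1/2}HP^{1/2}$.

The last lemma is a standard property of Chebyshev polynomials, related to the free Poincar\'e inequality~\cite{biane}.

\begin{lemma}\label{lem:cheb}
Let $\rho$ have the semicircle density $\frac{2}{\pi d^2}\sqrt{d^2-\rho^2}$ on $[-d,d]$. For $\Phi\in C^1([-d,d];\mathbb{C}^N)$, define
\begin{equation*}
 (\mathcal{L}\Phi)(\rho')=\E\left[\frac{\Phi(\rho)-\Phi(\rho')}{\rho-\rho'}\right].
\end{equation*}
Then $\E\|\mathcal{L}\Phi\|^2=4d^{-2}\,\E\|\Phi-\E\Phi\|^2$.
\end{lemma}

\section{Limits on Error and Sensitivity}\label{main}

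We begin with the limitation at a single value of the gain. Define, for $0\le r\le1$, the decreasing function
\begin{equation}
 \gamma(r)=\tfrac13(1-r)^2(1+2r)=\tfrac13-r^2+\tfrac23r^3 .
\end{equation}

\begin{theorem}\label{thm:local}
For every design of the form~\eqref{eq:H} and every $\xi>0$, we have $\Sigma^2\ge\gamma(|\alpha_\xi(t)|)\ge\gamma(\sqrt e)$. In particular,
\begin{equation}\label{eq:ST}
 \Sigma^2+e\ \ge\ \tfrac13+\tfrac23e^{3/2}.
\end{equation}
\end{theorem}

\begin{proof}
Normalize so that $\xi=1$. Consider the Gramian
\begin{equation*}
 P=\int_0^tU(\tau)^\dagger aa^\dagger U(\tau)\,d\tau
\end{equation*}
and take $M=jHP$ in Lemma~\ref{lem:tri}. The matrix $G=j[H,P]$ is the integral of the time derivative of $U^\dagger aa^\dagger U$. Hence
\begin{equation*}
 G=a_ta_t^\dagger-aa^\dagger,\qquad a_t=U(t)^\dagger a .
\end{equation*}
Since $h=0$, we have $Haa^\dagger+aa^\dagger H=\partial_\xi H$, and therefore
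\begin{equation*}
 K=j(HP+PH)=j\int_0^tU(\tau)^\dagger(\partial_\xi H)U(\tau)\,d\tau .
\end{equation*}
Duhamel's formula gives $U(t)^\dagger\partial_\xi\psi(t)=-Ka$, so $\Sigma=\|QKa\|$.

Put $r=|a^\dagger a_t|=|\alpha(t)|$. Let $\chi(z)$ be $z-\frac12$ clipped to the interval $[-\frac{1-r}2,\frac{1-r}2]$. Then
\begin{equation*}
 \|\chi\|_2^2=\frac{(1-r)^3}{12}+\frac{r(1-r)^2}{4}=\frac{\gamma(r)}4 .
\end{equation*}
By~\eqref{eq:tri2} and~\eqref{eq:tri3},
\begin{align*}
 -\Tr(GB)&=a^\dagger Ba-a_t^\dagger Ba_t\\
 &\ge\frac{1-r}2-\frac{(1-r)^3}6-\frac{r^2(1-r)}2=\gamma(r).
\end{align*}
Now~\eqref{eq:tri1} yields $\gamma(r)\le\sqrt{\gamma(r)}\,\Sigma$, that is, $\Sigma^2\ge\gamma(r)$. Finally, $r^2+|f|^2\le1$ because $\varphi\perp a$, so $r\le\sqrt e$.
\end{proof}

Theorem~\ref{thm:local} does not by itself bound the error on an interval of gains. A large derivative may come from a fast oscillation of negligible amplitude, as happens for timing errors in~\cite[Sec.~III.A]{kay}. Nor do the endpoints of the interval suffice, since a two-spin chain that transfers perfectly at $\xi$ does so again at $3\xi$. We therefore average over the interval.

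Let $|\ln(\xi/\xi_0)|\le\delta$, and introduce the reflection coefficient
\begin{equation*}
 \rho=\frac{\xi^2-\xi_0^2}{\xi^2+\xi_0^2}=\tanh x\in[-d,d],\qquad d=\tanh\delta .
\end{equation*}
The mean error is
\begin{equation}\label{eq:mean}
 \eav=\frac{2}{\pi d^2}\int_{-d}^de(\xi(\rho))\sqrt{d^2-\rho^2}\,d\rho .
\end{equation}

\begin{theorem}\label{thm:band}
For every design of the form~\eqref{eq:H} and every $\delta>0$,
\begin{equation}\label{eq:band}
 1-\eav\le\left(\frac{2\sqrt3}{d}+\frac{3}{\sqrt5}\right)\sqrt{\eav}.
\end{equation}
Consequently,
\begin{equation}\label{eq:floor}
 \max_{|\ln(\xi/\xi_0)|\le\delta}e(\xi)\ \ge\ \eav\ \ge\ d^2\max\left\{\frac{1-d}{12},\frac1{26}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\E$ denote the average in~\eqref{eq:mean}, and put $F=\E|f|^2=1-\eav$. We may assume $F>0$. The idea is to apply Lemma~\ref{lem:tri} to the Gramian of an averaged trajectory. The weight $\bar f$ in the average removes the arrival phase, which may vary arbitrarily fast with $\xi$.

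\emph{Step 1: The averaged Gramian.} Define
\begin{equation*}
 u_\pm(\tau)=\E\left[\bar f\,D_{\xi^{\pm1}}\psi_\xi(\tau)\right]=\alpha_\pm(\tau)a+v(\tau),
\end{equation*}
where $\alpha_\pm=\E[\bar f\xi^{\pm1}\alpha_\xi]$ and $v=\E[\bar fQ\psi_\xi]$. Note that $v(0)=0$, and put $p=v(t)$. Since $\varphi^\dagger p=F$, we have $\|p\|\ge F$.

By~\eqref{eq:cong}, $HD_\xi\psi_\xi=jD_{1/\xi}\dot\psi_\xi$. Averaging gives $Hu_+=j\dot u_-$. Thus
\begin{equation*}
 M=\int_0^t\dot u_-u_+^\dagger\,d\tau=-jH\int_0^tu_+u_+^\dagger\,d\tau
\end{equation*}
has purely imaginary eigenvalues. Set
\begin{equation*}
 y_+=QMa=\int_0^t\dot v\,\bar\alpha_+d\tau,\quad
 y_-=-QM^\dagger a=-\int_0^tv\,\dot{\bar\alpha}_-d\tau .
\end{equation*}
Then $QKa=y_++y_-$ and $QGa=y_+-y_-=:w$. Moreover, $QGQ=\int_0^t(\dot vv^\dagger+v\dot v^\dagger)\,d\tau=pp^\dagger$. The remaining entry of $G$ is fixed by $\Tr G=0$, so
\begin{equation*}
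 G=pp^\dagger-\|p\|^2aa^\dagger+wa^\dagger+aw^\dagger .
\end{equation*}

Take $\chi(z)=z-\frac12$ in Lemma~\ref{lem:tri}. Then $\|\chi\|_2=1/\sqrt{12}$, $a^\dagger Ba=\frac13$, and $p^\dagger Bp\le0$ because $p\perp a$. The function $\int_0^1|z-z'|\,dz'=z^2-z+\frac12$ differs from its mean by $1/\sqrt{180}$ in $L^2$. As $Jw$ has mean zero, $|a^\dagger Bw|\le\|w\|/\sqrt{180}$. Hence $-\Tr(GB)\ge\frac13\|p\|^2-\|w\|/(3\sqrt5)$, and~\eqref{eq:tri1} gives
\begin{equation}\label{eq:step1}
 F^2\le\|p\|^2\le\sqrt3\,\|y_++y_-\|+\frac{\|y_+-y_-\|}{\sqrt5}.
\end{equation}

\emph{Step 2: Reduction to the final states.} Let $\eta$ be an independent copy of $\xi$. Primes mark quantities evaluated at $\eta$, and $\E'$ averages over $\eta$. Put $\kappa=\xi/\eta$, which differs from $1$ almost surely. Since $H(\eta)$ is real, $\bar v(\tau)=\E'[f'QU_\eta(\tau)^\dagger a]$. Also,
\begin{equation*}
 \bar y_-=-\int_0^t\bar v\,\dot\alpha_-d\tau,\qquad
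 \bar y_+=\bar p\,\alpha_+(t)-\int_0^t\bar v\,\dot\alpha_+d\tau .
\end{equation*}
We evaluate both integrals by Lemma~\ref{lem:diff}. For $\bar y_+$, we absorb the boundary term using $D_\kappa\psi_\xi-(\kappa-\kappa^{-1})\alpha_\xi a=D_{1/\kappa}\psi_\xi$. With all time arguments now equal to $t$, this gives
\begin{equation}\label{eq:ypm}
 \bar y_\pm=-\E'\E\left[f'\bar f\,QU_\eta^\dagger\,
 \frac{\eta^{\pm1}\alpha_\xi a+\xi^{\pm1}Q\psi_\xi}{\kappa-\kappa^{-1}}\right].
\end{equation}
Write $c=\cosh x$, so that $\xi^{\pm1}=c(1\pm\rho)$ and $\kappa-\kappa^{-1}=2cc'(\rho-\rho')$. The fraction in~\eqref{eq:ypm} equals
\begin{equation*}
 \frac{1\pm\rho'}{2(\rho-\rho')}\left(\frac{\alpha_\xi a}{c}+\frac{Q\psi_\xi}{c'}\right)\pm\frac{Q\psi_\xi}{2c'} .
\end{equation*}
Define the smooth function $\Phi$ and the matrix $W'$ by
\begin{equation*}
 \Phi(\rho)=\bar f\,D_{1/c}\psi_\xi,\qquad W'=f'QU_\eta^\dagger\left(aa^\dagger+Q/c'\right).
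\end{equation*}
We have $\|W'\|\le|f'|$ and $W'\Phi(\rho')=|f'|^2Qa/c'=0$. We may therefore subtract $\Phi(\rho')$ from any vector on which $W'$ acts, and~\eqref{eq:ypm} becomes
\begin{equation}\label{eq:ypm2}
 2\bar y_\pm=-\E'\Big[W'\Big((1\pm\rho')(\mathcal{L}\Phi)(\rho')\pm\big(p-\Phi(\rho')\big)\Big)\Big].
\end{equation}

\emph{Step 3: Estimates.} Since $Q\,\E\Phi=p$ and $\|\Phi\|\le|f|$,
\begin{equation*}
 \E\|\Phi-p\|^2=\E\|\Phi\|^2-\|p\|^2\le F-F^2=F\eav .
\end{equation*}
The mean minimizes the mean-square deviation, so Lemma~\ref{lem:cheb} gives $\E\|\mathcal{L}\Phi\|^2\le4F\eav/d^2$. Now add and subtract the two cases of~\eqref{eq:ypm2}. The Cauchy--Schwarz inequality, with $\E'\|W'\|^2\le F$ and $|\rho'|\le d$, yields
\begin{equation*}
 \|y_++y_-\|\le\frac2dF\sqrt{\eav},\qquad\|y_+-y_-\|\le3F\sqrt{\eav}.
\end{equation*}
Substituting in~\eqref{eq:step1} and dividing by $F$ proves~\eqref{eq:band}.

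To obtain~\eqref{eq:floor}, note that $d<1$ and that~\eqref{eq:band} implies
\begin{equation*}
 \eav\ge\frac{d^2}{12}\,\frac{(1-\eav)^2}{(1+0.39d)^2}.
\end{equation*}
If $\eav<d^2/12$, the last fraction is at least $(1-d^2/6)(1-0.78d)\ge1-d$. If $\eav<1/26$, it exceeds $(25/26)^2/1.39^2>12/26$. In the remaining cases the respective bounds are immediate.
\end{proof}

The two theorems give a rate for the divergence of the log-sensitivity that no design can avoid.

\begin{corollary}\label{cor:log}
Consider any design of the form~\eqref{eq:H}, with nominal error $e_0=e(\xi_0)$.
\begin{enumerate}
\item If $e_0=0$, then $\lim_{\xi\to\xi_0}|s|\sqrt e=2\Sigma(\xi_0)\ge2/\sqrt3$.
\item If $0<e_0\le10^{-3}$, there is a gain $\xi$ with $|\ln(\xi/\xi_0)|\le15\sqrt{e_0}$ at which $|s|>1/(8\sqrt{e_0})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{eq:curv}, the analyticity of $e$, and Theorem~\ref{thm:local}. For the second, take $\delta=15\sqrt{e_0}$. Then $d\ge\delta(1-\delta^2/3)\ge0.925\,\delta$. By~\eqref{eq:floor}, $e\ge7.4e_0$ at some $x_1$ with $|x_1|\le\delta$. Let $x_2$ be the point between $0$ and $x_1$, nearest to $x_1$, at which $e=e_0$. The error is positive between $x_2$ and $x_1$, and $\ln e$ changes there by at least $\ln7.4>2$. The mean value theorem gives a point with $|s|>2/\delta>1/(8\sqrt{e_0})$.
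\end{proof}

\begin{remark}
The worst-case bound~\eqref{eq:floor} holds for every uncertainty set that contains the family~\eqref{eq:H} with $|x|\le\delta$. An example is an XX network in which each coupling may independently deviate by a factor between $\ee^{-\delta}$ and $\ee^{\delta}$. For $\delta=0.05$, no such network can guarantee a site-to-site error below $1.9\times10^{-4}$.
\end{remark}

\begin{remark}\label{rem:out}
Exchanging $a$ and $\varphi$ and replacing $H$ by $-H$ conjugates $f$. Theorem~\ref{thm:band} and the lower bounds on $|s|$ in Corollary~\ref{cor:log} therefore also hold when the gain multiplies the couplings of the output site instead.
\end{remark}

We next show that the trade-off curve and the constant $1/12$ are optimal.

\begin{theorem}\label{thm:sharp}
For every $r\in[0,1)$ and $\varepsilon>0$, there is a design with a real Hamiltonian and a single site as target such that
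\begin{equation*}
 e(\xi_0)=r^2,\qquad\Sigma(\xi_0)^2\le\gamma(r)+\varepsilon .
\end{equation*}
Moreover, the infimum of $\eav$ over all designs is $(1+o(1))\delta^2/12$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Differentiating~\eqref{eq:diff} with respect to $\xi$ at $\xi=\eta=1$ gives
\begin{equation}\label{eq:deriv}
 U(t)^\dagger\partial_\xi\psi(t)=a-\alpha(t)U(t)^\dagger a+2\int_0^t\dot\alpha(\tau)U(\tau)^\dagger a\,d\tau .
\end{equation}
Suppose that $\alpha$ is real, hence even, and decreases from $1$ to $0$ on $[0,t]$. Let $X_1,X_2,X_3$ be independent random times with $\Pr(X_i>\tau)=\alpha(\tau)$ on $[0,t]$. In this proof, $\E$ refers to these variables. The right side of~\eqref{eq:deriv} is $a-2\E[U(X_1)^\dagger a]$. It is orthogonal to $a$ because $\E\alpha(X_1)=\frac12$. Therefore
\begin{equation}\label{eq:prob}
\begin{split}
 \Sigma^2&=4\E\alpha(X_1-X_2)-1\\
 &=4\Pr(X_3>|X_1-X_2|)-1 .
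\end{split}
\end{equation}

To construct designs, let $(\mu_k)$ be a symmetric probability distribution on finitely many integers. Take $H=\mathrm{diag}(k)$, $a=(\sqrt{\mu_k})$, and $t=\pi$. Then $a^\dagger Ha=0$, $\alpha(\tau)=\sum_k\mu_k\ee^{-jk\tau}$, and $\psi(\pi)$ is real. If $\alpha(\pi)=r$, the target $\varphi=Q\psi(\pi)/\sqrt{1-r^2}$ gives $e=r^2$. Completing $a,\varphi$ to a real orthonormal basis, which we take as the sites, puts $H$ in the form~\eqref{eq:H} with $\xi_0=1$. By~\eqref{eq:deriv},
\begin{equation}\label{eq:Z}
\begin{gathered}
 \Sigma^2\le\sum_k\mu_k|Z(k)|^2,\\
 Z(k)=1-r(-1)^k+2\int_0^\pi\ee^{jk\tau}\dot\alpha(\tau)\,d\tau ,
\end{gathered}
\end{equation}
with equality in the setting of~\eqref{eq:prob}.

For $r=0$, choose integers $n,\Lambda\ge2$ and let $\alpha$ be
\begin{equation}\label{eq:opt}
 \alpha^{(0)}(\tau)=\frac1n\sum_{m=1}^n\cos^{2\Lambda^m}(\tau/2).
\end{equation}
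Its Fourier coefficients $\mu^{(0)}_k$ are nonnegative and symmetric, and it decreases from $1$ to $0$ on $[0,\pi]$. Each $X_i$ is obtained by first drawing an index $m$ uniformly. Given $m$, the variable $\Lambda^{m/2}X_i$ converges in law, as $\Lambda\to\infty$, to a positive variable with tail $\ee^{-z^2/4}$.

If the three indices are distinct, the variable with the smallest index thus dominates the other two. The conditional probability in~\eqref{eq:prob} tends to $1$ if this variable is $X_3$, and to $0$ otherwise. The indices fail to be distinct with probability at most $3/n$. Hence $\limsup_{\Lambda\to\infty}\Sigma^2\le\frac13+\frac{12}n$. Fix $n$ and $\Lambda$ so that the resulting value $\Sigma_0^2$ is below $\frac13+\varepsilon$.

For $r>0$, let $\ell=\sum_{i=1}^L1/i$. Put $q_k=1/(\ell|k|)$ for even $k$ with $0<|k|\le2L$, and $q_k=0$ otherwise. These weights sum to one. With $\alpha^{(1)}(\tau)=\sum_kq_k\ee^{-jk\tau}$, take
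\begin{equation*}
 \alpha=(1-r)\alpha^{(0)}+\tfrac r2\left(1+\alpha^{(1)}\right).
\end{equation*}
Then $\alpha(\pi)=r$. Let $Z_0$ be the function in~\eqref{eq:Z} for $\alpha^{(0)}$. Integration by parts gives
\begin{equation*}
 Z=(1-r)Z_0+rZ_1,\qquad Z_1(k)=-jk\int_0^\pi\ee^{jk\tau}\alpha^{(1)}(\tau)\,d\tau .
\end{equation*}
Let $L\to\infty$. For each fixed $k$, $Z_1(k)\to0$ because $\sum q_k^2\to0$. For even $k$ the convergence is uniform, since $|Z_1(k)|=\pi|k|q_k\le\pi/\ell$. Further, $Z_0(0)=-1$, $Z_0(k)\to1$ as $|k|\to\infty$, and $\max_kq_k\to0$. The sum in~\eqref{eq:Z} therefore tends to
\begin{equation*}
 (1-r)^3\Sigma_0^2+r(1-r)^2<\gamma(r)+\varepsilon .
\end{equation*}

Finally, the semicircle law has variance $d^2/4$. For the fixed design~\eqref{eq:opt}, equation~\eqref{eq:curv} gives $\eav/\delta^2\to\Sigma_0^2/4<\frac1{12}+\frac\varepsilon4$ as $\delta\to0$. The matching lower bound is~\eqref{eq:floor}.
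\end{proof}

\begin{remark}
Equation~\eqref{eq:prob} explains the constant when $\alpha$ is monotone. The event $X_3>|X_1-X_2|$ occurs whenever $X_3$ is the largest of the three times, which has probability $\frac13$. The designs~\eqref{eq:opt} approach this value by releasing the excitation over many separated time scales. Theorem~\ref{thm:local} shows that complex phases and revivals cannot do better.
\end{remark}

\section{Classical Example -- Spring-Mass Networks}\label{classical}

Consider an undamped network of masses and linear springs moving along a line. Use the coordinates $\sqrt{k}\,q$ for a spring of stiffness $k$ and extension $q$, and $\sqrt m\,v$ for a mass $m$ with velocity $v$. The state matrix $A$ is then skew-symmetric, so $H=jA$ is Hermitian.

Suppose that all the energy is initially in one spring, whose stiffness $k$ is uncertain. The row and column of that spring are proportional to $\sqrt k$, and no other entry depends on $k$. This is~\eqref{eq:H} with $\xi=\sqrt k$, and $e$ is the fraction of the energy that is not in a chosen target element at time $t$. If $k\in[k_0/2,2k_0]$, then $d=\frac13$. By~\eqref{eq:floor}, at least $1/162$ of the energy misses the target for some admissible $k$, however the rest of the network is built.

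\section{Closed Quantum System Example -- Engineered Chains}\label{chains}

The chains of~\cite{christandl}, which are used in~\cite{source}, have couplings $J_n=(\lambda/2)\sqrt{n(N-n)}$ and transfer perfectly at $t=\pi/\lambda$. Their return amplitude $\alpha(\tau)=\cos^{N-1}(\lambda\tau/2)$ is monotone on $[0,t]$. For uncertainty in $J_1$, equation~\eqref{eq:prob} gives
\begin{equation*}
 \Sigma^2=\frac{\pi^2}4\quad(N=2),\qquad\Sigma^2=1+\frac{\pi^2}8\quad(N=3).
\end{equation*}
Both values are about seven times the infimum $\frac13$. By Remark~\ref{rem:out} and mirror symmetry, they also apply to uncertainty in $J_{N-1}$.

For $N=2$, the error depends only on $\xi t$, and Corollary~\ref{cor:log} gives $|s|\sqrt e\to\pi$. This agrees with~\cite[Table~I]{source}, where $|s|=311.95$ at $e=10^{-4}$. Redesigning the network can lower this limit toward $2/\sqrt3$, but no further.

\section{Closed Quantum System Example -- Two Links With a Common Gain}\label{twolinks}

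The structure of the uncertainty in~\eqref{eq:H} matters. If a second link shares the gain, the input and output levels can be made to shift together. Their common energy then records the value of $\xi$, and a static filter can use it to correct the transfer.

\begin{theorem}\label{thm:two}
Let $\mathcal{I}\subset(0,\infty)$ be a compact interval, let $e_*:\mathcal{I}\to[0,1]$ be continuous, and let $\varepsilon>0$. There are a real static network, distinct input and output sites, and a read-out time such that $|e(\xi)-e_*(\xi)|<\varepsilon$ on $\mathcal{I}$. The gain $\xi$ multiplies exactly two links: the only link of the input site, and one link of the output site.
\end{theorem}

\begin{proof}
We use transfer through weakly coupled, off-resonant modes, as in~\cite{wojcik}. The sites are $a,a',\varphi,\varphi'$ and filter sites $1,\dots,n$. Let $H_0(\xi)$ have biases $\beta_k>1$ on the filter sites and act as
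\begin{equation*}
 \begin{bmatrix}0&g\xi\\g\xi&-1\end{bmatrix}
\end{equation*}
on each of the pairs $(a,a')$ and $(\varphi,\varphi')$. The positive eigenvalue $\omega$ of this block solves $\omega(\omega+1)=g^2\xi^2$, so it increases strictly with $\xi$. The corresponding eigenvectors are
\begin{equation*}
 \hat a=a\cos\theta+a'\sin\theta,\qquad\hat\varphi=\varphi\cos\theta+\varphi'\sin\theta,
\end{equation*}
where $\sin^2\theta=\omega/(2\omega+1)$ and $0<\theta<\pi/4$. Fix $g>0$ so small that $\omega<1$ and $\theta<\varepsilon/12$ on $\mathcal{I}$. Replacing $a,\varphi$ by $\hat a,\hat\varphi$ then changes any transfer probability by at most $4\theta<\varepsilon/3$.

Let $V_1$ couple site $k$ to $a'$ with real strength $u_k$ and to $\varphi$ with real strength $v_k$. Let $V_2$ put a bias $h_0$ on both $a'$ and $\varphi$. Neither depends on $\xi$. Take
\begin{equation*}
 H_\nu=H_0(\xi)+\nu V_1+\nu^2V_2,\qquad t=\nu^{-2}.
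\end{equation*}
Let $\Pi$ project onto the span of $\hat a,\hat\varphi$. Let $R$ be zero on this span and $(\omega-H_0)^{-1}$ on its orthogonal complement; it is bounded uniformly on $\mathcal{I}$. Put $V=V_2+V_1RV_1$ and $Y=\Pi+\nu RV_1\Pi+\nu^2RV\Pi$. Since $\Pi V_1\Pi=0$, multiplication gives
\begin{equation*}
 H_\nu Y=Y(\omega+\nu^2\Pi V\Pi)+O(\nu^3).
\end{equation*}
By Duhamel's formula, uniformly on $\mathcal{I}$,
\begin{equation}\label{eq:eff}
 \ee^{-jH_\nu t}\Pi=\ee^{-j\omega t}\ee^{-j\Pi V\Pi}\Pi+O(\nu).
\end{equation}

The diagonal entries of $\Pi V\Pi$ satisfy
\begin{align*}
 (2\omega+1)\hat a^\dagger V\hat a&=\omega h_0+\sum_ku_k^2+\sum_k\frac{u_k^2\beta_k}{\omega-\beta_k},\\
 (2\omega+1)\hat\varphi^\dagger V\hat\varphi&=(\omega+1)h_0+\sum_kv_k^2+\sum_k\frac{v_k^2(\beta_k+1)}{\omega-\beta_k}.
\end{align*}
We make them equal for all $\xi$ by requiring $u_k^2\beta_k=v_k^2(\beta_k+1)$ and $h_0=\sum_k(u_k^2-v_k^2)$. The products $u_kv_k$ remain arbitrary real numbers. The off-diagonal entry is
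\begin{equation*}
 \Omega(\xi)=\sin\theta\cos\theta\sum_k\frac{u_kv_k}{\omega-\beta_k}.
\end{equation*}
By~\eqref{eq:eff}, the error for the transfer from $\hat a$ to $\hat\varphi$ is $\cos^2\Omega+O(\nu)$.

The functions $1/(\omega-\beta)$ with $\beta>1$ span a dense subspace of the real continuous functions on $\omega(\mathcal{I})$. Indeed, differentiation in $\beta$ puts every positive power of $1/(\omega-2)$ in the closed span, and the Stone--Weierstrass theorem applies. As $\omega$ is injective and $\sin\theta\cos\theta>0$, we can choose the filter so that $|\Omega-\arccos\sqrt{e_*}|<\varepsilon/3$ on $\mathcal{I}$. Then $|\cos^2\Omega-e_*|<\varepsilon/3$, and taking $\nu$ small completes the proof.
\end{proof}

With $e_*=0$, this shows that Theorem~\ref{thm:band} has no counterpart for this two-link structure. The construction needs the two links to carry the same gain, and its read-out time $\nu^{-2}$ may be very long.

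\section{Discussion and Conclusions}

For uncertainty in the input coupling of a closed static network, the limitation sought in~\cite{source} exists. Inequality~\eqref{eq:ST} plays the role of $S+T=I$, and Theorem~\ref{thm:band} plays the role of Bode's integral. The first is sharp at every error level, and the second is sharp in the limit of narrow intervals.

These results are consistent with the vanishing sensitivity reported in~\cite{design,geom}. At perfect transfer the error is at a minimum, so its first derivative is zero. The cost appears in the curvature~\eqref{eq:curv}, and Theorem~\ref{thm:band} shows that it persists over every finite interval. Likewise, a small nominal log-sensitivity at high fidelity is possible, but Corollary~\ref{cor:log} places a large one close by.

Several questions remain. We determine the sharp constant for the mean error, but not for the worst-case error. By~\eqref{eq:curv} and Theorems~\ref{thm:band} and~\ref{thm:sharp}, the optimal worst-case error lies asymptotically between $\delta^2/12$ and $\delta^2/3$. The near-optimal networks are large, and we do not claim that they are end-to-end chains, so restricted topologies may obey stronger bounds. We have also not treated dissipation, a single uncertain link in the interior of a chain, or Heisenberg couplings, for which a coupling error also changes the diagonal of the Hamiltonian. Theorem~\ref{thm:two} shows that any such extension must depend on where the uncertainty enters.

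\appendix

\subsection{Comparison of Two Gains: Proof of Lemma~\ref{lem:diff}}

By~\eqref{eq:cong}, $H(\eta)D_\kappa\psi_\xi=jD_{1/\kappa}\dot\psi_\xi$. Therefore
\begin{equation*}
 \frac{d}{d\tau}\left(U_\eta^\dagger D_\kappa\psi_\xi\right)
 =U_\eta^\dagger(D_\kappa-D_{1/\kappa})\dot\psi_\xi
 =(\kappa-\kappa^{-1})\dot\alpha_\xi U_\eta^\dagger a .
\end{equation*}
Integration over $[0,t]$ gives~\eqref{eq:diff}. \hfill$\square$

\subsection{Triangular Form: Proof of Lemma~\ref{lem:tri}}

By Schur's theorem, there is an orthonormal basis in which $M$ is lower triangular. Choose its phases so that the coordinates $a_m$ of $a$ are nonnegative. The diagonal of $M$ is imaginary. Hence $G_{mm}=0$, $K_{mm}$ is imaginary, and
\begin{equation*}
 K_{mn}=\sgn(m-n)\,G_{mn}\qquad(m\ne n).
\end{equation*}
Divide $[0,1]$ into consecutive intervals $I_m$ of lengths $a_m^2$. For $a_m>0$, let $Jv=v_m/a_m$ on $I_m$. Then $J$ is a contraction, $Ja=1$, and $\int_0^1Jv=a^\dagger v$. Indices with $a_m=0$ contribute to none of the sums below.

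Let $\chi_m$ be the mean of $\chi$ on $I_m$. Since $\chi$ is monotone, the $\chi_m$ are nondecreasing and
\begin{equation*}
 B_{mn}=a_ma_n|\chi_m-\chi_n|\qquad(m\ne n).
\end{equation*}
The vector $\zeta$ with entries $\chi_ma_m$ is orthogonal to $a$ and satisfies $\|\zeta\|\le\|\chi\|_2$. Symmetrizing in $m$ and $n$, and using $G_{mm}=0$, we find
\begin{align*}
 2\Re(\zeta^\dagger Ka)&=2\sum_{m\ne n}\chi_m\sgn(m-n)\,a_ma_n\Re G_{mn}\\
 &=\sum_{m\ne n}|\chi_m-\chi_n|\,a_ma_nG_{mn}=\Tr(GB).
\end{align*}
As $\zeta=Q\zeta$, the Cauchy--Schwarz inequality gives~\eqref{eq:tri1}.

For the other two claims, write $|\chi(z)-\chi(z')|$ as the integral of $d\chi$ between $z$ and $z'$. With $Y(z)=\int_0^zJv$, Fubini's theorem gives
\begin{equation*}
 v^\dagger Bv=2\int_0^1\Re\left[\overline{Y(z)}\,(Y(1)-Y(z))\right]d\chi(z).
\end{equation*}
For $v=a$ we have $Y(z)=z$, which is~\eqref{eq:tri2}. In general, the integrand equals $\frac14|Y(1)|^2-|Y(z)-\frac12Y(1)|^2$. Since $Y(1)=a^\dagger v$, this proves~\eqref{eq:tri3}. \hfill$\square$

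\subsection{Divided Differences: Proof of Lemma~\ref{lem:cheb}}

By scaling, assume $d=1$. The Chebyshev polynomials of the second kind $\mathcal{U}_n$ are orthonormal for the semicircle law. Their generating function is $g_z(\rho)=\sum_n\mathcal{U}_n(\rho)z^n=(1-2\rho z+z^2)^{-1}$, and $\E g_z=1$ for $|z|<1$. The identity
\begin{equation*}
 \frac{g_z(\rho)-g_z(\rho')}{\rho-\rho'}=2z\,g_z(\rho)\,g_z(\rho')
\end{equation*}
gives $\mathcal{L}g_z=2zg_z$. Thus $\mathcal{L}\mathcal{U}_0=0$ and $\mathcal{L}\mathcal{U}_n=2\mathcal{U}_{n-1}$ for $n\ge1$. This proves the lemma for polynomial $\Phi$. Polynomials are dense in $C^1$, and both sides are continuous in the $C^1$ norm. \hfill$\square$

\end{document}
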